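# A Short Proof, with a Corrected Constant, of the Low-Noise Error Rate of Maximum-Likelihood Decoding over Two Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a uniformly random $q$-ary word of length $n$ sent through two independent channels with deletion probability $p$. Sabary, Yaakobi, and Yucovich approximated the Levenshtein error rate of the maximum-likelihood (ML) decoder, whose output may have any length, by $\frac{3q-1}{q-1}p^2+O(p^3)$. We show that this formula is false as an asymptotic equality, and give a short, complete proof of the correct one. For fixed $q$ and sufficiently small $p$, the error rate is $\big(\frac{3q-1}{q-1}+\frac{4}{q^2-1}\big)p^2+O(p^3+p^2/n)$. The estimate is uniform in $n$ and in the rule for breaking ties.

## I. Introduction

In *sequence reconstruction*, a decoder estimates a word from several corrupted copies, as happens when a strand is read in DNA storage. Levenshtein [3] determined how many distinct copies guarantee recovery, and codes for a prescribed number of copies appear in [4], [5]. For random deletions the copies are called *traces*. ML decoding from a fixed number of traces was studied in [6]. Chen et al. [7] bounded the best achievable edit distance for random binary words and few traces, without determining leading constants.

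The closest work is that of Sabary, Yaakobi, and Yucovich [1]. They identified runs and alternating sequences as the leading sources of error for two traces, and their main theorem [1, Thm. 8] reads
$$\mathsf{P_{err}}\approx\frac{3q-1}{q-1}p^2+O(p^3).$$
The derivation is heuristic and relies on a lemma stated without proof [1, Lem. 7]. The later paper [2] treats a degraded version of the decoder and, to our knowledge, obtains this expression only as an asymptotic lower bound. We know of no earlier complete proof of a two-sided expansion.

**Read as an expansion in $p$, the theorem of [1] is false, so it cannot be proved as stated.** Its unproved lemma fails on the word $00100$. We prove instead that, for a uniform input, fixed $q$, small $p$, and every $n$,
$$\mathsf{P_{err}}=\left(\frac{3q-1}{q-1}+\frac4{q^2-1}\right)p^2+O\!\left(p^3+\frac{p^2}{n}\right).$$
The coefficient is $19/3$ rather than $5$ for $q=2$, and $59/15$ rather than $11/3$ for $q=4$. The expression of [1] follows as a strict lower bound for large $n$ and small $p$.

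The proof compares the decoding error with two counts, one for runs and one for alternating sequences. Their means are geometric series. The difference between the error and the counts vanishes on short words with at most two deletions, and it is additive when a word is cut at a suitable place. A union bound provides the cuts, so patterns of three or more deletions never have to be classified.

Besides the two error types of [1], we use three earlier ideas, and prove what we need of each. The description of words confusable after one deletion per channel comes from [3]–[5]; see [5, Prop. 9]. The union bound over matchings of a random word with itself follows Haeupler and Shahrasbi [8]. Cutting where competing alignments agree is in the spirit of Ganesh and Sy [9].

Section II fixes the model, and Section III proves three claims about the decoder. Section IV counts the errors and proves the theorem. Section V lists open problems.

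## II. Definitions and Preliminaries

Fix $q\ge2$ and let $\Sigma_q=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. All constants in $O(\cdot)$ depend only on $q$. A *run* is a maximal interval of equal symbols. The Levenshtein distance is $d_L(x,z)=|x|+|z|-2\,\mathsf{LCS}(x,z)$, where $\mathsf{LCS}$ is the length of a longest common subsequence.

An *embedding* of $y$ in $z$ is a strictly increasing, symbol-preserving map from the positions of $y$ to those of $z$. Their number is $\mathsf{Emb}(z;y)$. If one exists, greedy matching from the two ends gives the *leftmost* and *rightmost* embeddings, and every embedding lies pointwise between these.

The transmitted word $x$ is uniform in $\Sigma_q^n$. Each position belongs to each of the sets $D_1,D_2\subseteq[n]$ independently with probability $p$. Deleting the positions in $D_i$ gives the trace $y_i$. For any word $c$ put
$$e(c)=2|c|-|y_1|-|y_2|,\qquad W(c)=p^{e(c)}\,\mathsf{Emb}(c;y_1)\,\mathsf{Emb}(c;y_2).$$
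Then
$$\Pr\{y_1,y_2\text{ received}\mid c\text{ sent}\}=(1-p)^{|y_1|+|y_2|}\,W(c).\tag{1}$$

An *ML word* maximizes $W$ over words of all lengths, as in [1, Claim 4]. One exists because embedding numbers grow polynomially in $|c|$. An *ML decoder* is any function assigning an ML word $z$ to each pair of traces. Results for randomized tie-breaking follow by averaging. The error rate is
$$\mathsf{P_{err}}(n,q,p)=\frac1n\,\mathbb E\,d_L(x,z).$$

An *instance* is a tuple $T=(x,D_1,D_2,z)$ in which $x$ is nonempty and $z$ is any ML word for the resulting traces. We write $\ell=|x|$ for its length and $d=|D_1|+|D_2|=e(x)$ for its number of deletions. Throughout, $\theta=p^{1/3}$ and $0<\theta\le1/4$.

## III. The ML Decoder for the Deletion Channel

We begin by showing that ML words are not much longer than necessary.

**Claim 1.** *If $z$ is an ML word and $c$ is a common supersequence of the traces, then $|z|\le |c|+e(c)/4+\theta|c|/2$.*

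*Proof.* The probability (1) is still at most $1$ when $\theta$ replaces $p$. Since $1-\theta\ge4^{-\theta}\ge\theta^\theta$, this gives
$$\theta^{e(z)}\,\mathsf{Emb}(z;y_1)\,\mathsf{Emb}(z;y_2)\le(1-\theta)^{-2|c|}\le\theta^{-2\theta|c|}.$$
Hence $\theta^{3e(c)}\le W(c)\le W(z)\le\theta^{2e(z)-2\theta|c|}$. Compare exponents and use $e(z)=e(c)+2(|z|-|c|)$. ∎

A position $k\notin D_1\cup D_2$ is a *cut* of an instance if $x_{k-1}x_kx_{k+1}x_{k+2}=0011$ and some position $j$ of $z$ satisfies two conditions:

- every embedding of either trace in $z$ sends the copy of $x_k$ to $j$;
- some longest common subsequence of $x$ and $z$ pairs $k$ with $j$.

Splitting $x,D_1,D_2$ after $k$, and $z$ after $j$, gives tuples $T'$ and $T''$ with $x=x'x''$ and $z=z'z''$.

**Claim 2.** *At a cut, $T'$ and $T''$ are instances, and $d_L(x,z)=d_L(x',z')+d_L(x'',z'')$.*

*Proof.* Define $W'$ and $W''$ from the two halves of the traces. Embeddings can be concatenated, so $W(c'c'')\ge W'(c')W''(c'')$ for all words $c',c''$. By the first condition, every embedding in $z$ is such a concatenation, so $W(z)=W'(z')W''(z'')>0$. Improving either half would therefore improve $z$, and so both halves are ML words. The second condition makes $\mathsf{LCS}$, and hence $d_L$, additive. ∎

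The next claim shows that long instances with sparse deletions almost always have a cut.

**Claim 3.** *There are $\varepsilon,\rho\in(0,1)$ depending only on $q$, and sets $B_\ell\subseteq\Sigma_q^\ell$ with $|B_\ell|\le2\rho^\ell q^\ell$, such that the following holds for $\theta\le\varepsilon$. Every instance with $d\le\varepsilon\ell$ and $x\notin B_\ell$ has a cut.*

*Proof.* Let $\varepsilon\le1/96$. Let $F$ be the set of strictly increasing partial maps $[\ell]\to[\ell]$ that are undefined at no more than $3\varepsilon\ell$ points. Put $x$ in $B_\ell$ if there are $f_1,\dots,f_4\in F$ such that

1. $x_{f_r(k)}=x_k$ whenever $f_r(k)$ is defined;
2. no common fixed point $k$ of the four maps has $x_{k-1}x_kx_{k+1}x_{k+2}=0011$.

Take an instance with $d\le\varepsilon\ell$. Claim 1 gives $|z|\le(1+\varepsilon)\ell$, while $\mathsf{LCS}(x,z)\ge|y_1|\ge(1-\varepsilon)\ell$. A fixed longest common subsequence thus leaves at most $2\varepsilon\ell$ positions of $z$ unpaired.

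Now send a position of $x$ to its copy in $y_1$ or $y_2$, then into $z$ by the leftmost or rightmost embedding, and then back to $x$ by this pairing. This gives four maps in $F$ satisfying condition 1. If $x\notin B_\ell$, they have a common fixed point $k$ with $x_{k-1}x_kx_{k+1}x_{k+2}=0011$. All four extreme embeddings send the copy of $x_k$ to the position paired with $k$. Hence all embeddings do, and $k$ is a cut.

To bound $|B_\ell|$, fix $f_1,\dots,f_4$ and let $x$ be uniform. Among the $\lfloor\ell/4\rfloor$ positions $k=2,6,10,\dots$ with $k+2\le\ell$, at least $\ell/8-1$ lie in all four domains. By pigeonhole, some set $K$ of at least $\ell/40-1$ of them falls under one of two cases.

- *All four maps fix every point of $K$.* Condition 2 excludes $0011$ from $|K|$ disjoint windows, which has probability $(1-q^{-4})^{|K|}$.
- *One map $f_r$ moves every point of $K$.* Since $f_r$ is strictly increasing, the $|K|$ edges $\{k,f_r(k)\}$ form disjoint paths. Condition 1 therefore has probability at most $q^{-|K|}\le(1-q^{-4})^{|K|}$.

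A map in $F$ is determined by its domain and range, so $|F|\le2^{2\mathsf H(3\varepsilon)\ell}$, where $\mathsf H$ is the binary entropy. The union bound gives $\Pr\{x\in B_\ell\}\le2\rho^\ell$ with $\rho=2^{8\mathsf H(3\varepsilon)}(1-q^{-4})^{1/40}$. Choose $\varepsilon$ so small that $\rho<1$. ∎

## IV. Two Deletion Channels

We now count the two types of error and show that they account for $d_L(x,z)$. Let $R$ be the number of pairs $(i,j)\in D_1\times D_2$ lying in one run of $x$.

**Lemma 4.** $\displaystyle \mathbb E R=\frac{q+1}{q-1}np^2+O(p^2)$.

*Proof.* Positions $i$ and $j$ share a run with probability $q^{-|i-j|}$, and $\sum_{i,j\in[n]}q^{-|i-j|}=\frac{q+1}{q-1}n+O(1)$. ∎

Alternating sequences need more care. Send $x=00100$, and delete position $1$ in the first channel and position $3$ in the second. The traces are $0100$ and $0000$. Since $x_1x_2x_3=001$ is neither constant nor alternating, [1, Lem. 7] asserts that decoding succeeds. However,
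$$W(00100)=2p^2<3p^2=W(01000),$$
so it fails. A deletion may occur anywhere in the run at either end of an alternating sequence, and these choices must be counted. Pairs of words of this shape also underlie the lower bound in [7].

A *segment* of $x$ is an occurrence $x=usv$ of a word $s=abab\cdots$ with $a\ne b$ and $|s|\ge2$. It need not be maximal. Its *twin* is the segment $\bar s=baba\cdots$, of the same length, in the word $\bar x=u\bar sv$.

Let $I$ and $J$ be the runs of $x$ containing the first and last positions of $s$, and put $w=|I||J|$. Define $\bar I,\bar J,\bar w$ likewise for the twin. The *span* is the interval occupied by $u_0sv_0$, where $u_0$ is the last run of $u$ and $v_0$ is the first run of $v$ (empty if $u$ or $v$ is empty). Twins have the same span, and it contains $I,J,\bar I,\bar J$.

A segment is *hit* if each channel deletes exactly one symbol of the span, one channel in $I$ and the other in $J$. The span then appears as $u_0s^-v_0$ in one trace and as $u_0\bar s^-v_0$ in the other, where the minus sign removes the last symbol. Hitting the twin produces the same two words.

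To handle ties, follow the first symbol $a$ of $s^-$ and the first symbol $b$ of $\bar s^-$ into $z$ by the leftmost embeddings of the traces. They land at different positions, since $a\neq b$. We say that $z$ *favors* $s$ if this $a$ comes first, and favors $\bar s$ otherwise. A hit segment is *lost* if $w<\bar w$, or if $w=\bar w$ and $z$ favors $\bar s$. Let $A$ be the number of lost segments.

**Lemma 5.** *For every ML decoder,* $\displaystyle \mathbb E A=\frac{q^2+1}{q^2-1}np^2+O(np^3+p^2)$.

*Proof.* Fix a pair of twins $usv$ and $u\bar sv$, the deletions outside their span, and which trace receives $s^-$. These data determine the traces, and hence $z$. They are consistent with $w$ outcomes in which $s$ is hit and $\bar w$ outcomes in which $\bar s$ is hit, all equally likely. Exactly one of these two groups is lost, and its size is $\mu=\min(w,\bar w)$. Each pair has two twins and two choices of trace, so summing gives
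$$\mathbb EA=p^2\,\mathbb E\sum_{\text{segments of }x}\mu\,(1-p)^{2\sigma-2},\tag{2}$$
where $\sigma$ is the length of the span.

An interval of length $m\ge2$ is a segment with probability $(q-1)q^{1-m}$, and these numbers sum to $1$ over $m\ge2$. Condition on the segment $s$; then $u$ and $v$ are independent and uniform. At most one of $|I|,|\bar I|$ exceeds $1$, and the same holds for $|J|,|\bar J|$. Thus, for $k\ge1$,
$$\mu>k\iff |I|,|\bar J|>k\quad\text{or}\quad|\bar I|,|J|>k.$$
These two events are disjoint. Each has probability $q^{-2k}$ if $k\le h=\min(|u|,|v|)$, and is impossible otherwise. The conditional mean of $\mu$ is therefore
$$1+2\sum_{k=1}^{h}q^{-2k}=\frac{q^2+1}{q^2-1}+O(q^{-2h}).$$
Summing over all intervals of length $m$ gives $\frac{q^2+1}{q^2-1}n+O(m)$, also when $m>n$. Averaging over $m$ gives $\mathbb E\sum\mu=\frac{q^2+1}{q^2-1}n+O(1)$.

Finally, $\mu\le\sigma^2$, so dropping the factor $(1-p)^{2\sigma-2}$ changes each summand of (2) by at most $2p\sigma^3$. The lengths $|u_0|$ and $|v_0|$ have geometric tails, so $\sigma^3$ has conditional mean $O(m^3)$. The total change in (2) is $O(np^3)$. ∎

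It remains to show that all other errors are negligible. For an instance $T$ define
$$\Delta(T)=d_L(x,z)-R-2A.$$
Claim 1 gives $|z|\le2\ell$. Also $R\le\ell^2$ and $2A\le\ell^2$, so $|\Delta(T)|\le3\ell^2$.

**Lemma 6.** *(a) If $d\le2$ and $\theta\ell<1$, then $\Delta(T)=0$. (b) At a cut, $\Delta(T)=\Delta(T')+\Delta(T'')$.*

*Proof.* (a) Claim 1, applied to a shortest common supersequence $c$, gives $|z|<|c|+1$. Thus $z$ is itself a shortest common supersequence. If one channel deletes nothing, then $z=x$ and $R=A=0$. If each deletes one symbol of the same run, then $z=y_1=y_2$, so $d_L(x,z)=R=1$ and $A=0$.

Otherwise the channels delete from different runs, and $R=0$. Write $x=usv$, where $s=s_1\cdots s_m$ extends from the last position of the left run to the first position of the right run. No segment other than $s$ can be hit. The traces are
$$u\,s_2\cdots s_m\,v\qquad\text{and}\qquad u\,s_1\cdots s_{m-1}\,v.$$
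Since $s_1\ne s_2$ and $s_{m-1}\ne s_m$, they are distinct, with longest common prefix $u$ and longest common suffix $v$. So $|z|=\ell$, and the traces also arise from $z$ by deletions in different runs. The same description then gives $z=utv$, where either $t=s$ or
$$t_1\cdots t_{m-1}=s_2\cdots s_m\qquad\text{and}\qquad t_2\cdots t_m=s_1\cdots s_{m-1}.$$
The latter forces $s$ to alternate and $t=\bar s$.

If $s$ does not alternate, then $z=x$ and $A=0$. If it does, it is hit. After one deletion, the embedding number equals the length of the affected run, so $W(x)=p^2w$ and $W(\bar x)=p^2\bar w$. The output $x$ favors $s$, and the output $\bar x$ favors $\bar s$. Hence $A=0$ when $z=x$, and $A=1$ when $z=\bar x$. Since $d_L(x,\bar x)=2$, both cases give $\Delta=0$.

(b) The distance is additive by Claim 2, and $R$ is additive because no run crosses the split $00|11$. The only segment crossing the split is its middle $01$. It has $w\ge4$ and $\bar w=1$, so it is not lost.

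Every other segment ends before $k$ or starts after $k+1$, so its span lies within one half. Its values $w,\bar w$, and whether it is hit, are the same in that half as in $T$. The favored twin is also the same, because the leftmost embeddings in $z$ are the concatenations of those in $z'$ and $z''$. Thus $A$ is additive. ∎

**Lemma 7.** *There is $p_0(q)>0$ such that $\mathbb E|\Delta|=O(np^3)$ for all $p\le p_0(q)$, all $n$, and every ML decoder.*

*Proof.* Assume $\theta\le\varepsilon/2$. Split the instance repeatedly until no piece has a cut. By Lemma 6(b), $\Delta$ is the sum of its values on the pieces. By Claim 3 and Lemma 6(a), a piece with a nonzero value satisfies
$$\big(x\in B_\ell\ \text{ or }\ d>\varepsilon\ell\big)\quad\text{and}\quad\big(d\ge3\ \text{ or }\ \theta\ell\ge1\big),\tag{3}$$
where $x,d,\ell$ now refer to the piece.

Condition (3) does not involve the decoder. It concerns only the symbols and deletions in an interval, so it has the same probability $\pi_\ell$ on every fixed interval of length $\ell$. Summing over all intervals of $[n]$,
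$$\mathbb E|\Delta|\le3n\sum_{\ell\ge1}\ell^2\pi_\ell.$$

Symbols and deletions are independent. The case $x\in B_\ell$ therefore contributes to the last sum at most
$$\sum_{\ell\ge1}2\ell^2\rho^\ell\big((2\ell p)^3+(\theta\ell)^9\big)=O(p^3).$$
In the case $d>\varepsilon\ell$, condition (3) forces $d\ge3$, because $\theta\ell\ge1$ implies $\varepsilon\ell\ge2$. An interval has $4^\ell$ deletion patterns, so this case contributes at most
$$\sum_{d\ge3}\ \sum_{\ell<d/\varepsilon}\ell^24^\ell p^d\le\sum_{d\ge3}\big(32^{1/\varepsilon}p\big)^d,$$
which is $O(p^3)$ once $32^{1/\varepsilon}p\le1/2$. ∎

The main result now follows.

**Theorem 8.** *Let $q\ge2$, $n\ge1$, and $0<p\le p_0(q)$. For a uniform input in $\Sigma_q^n$ and every ML decoder,*
$$\mathsf{P_{err}}(n,q,p)=\left(\frac{3q-1}{q-1}+\frac{4}{q^2-1}\right)p^2+O\!\left(p^3+\frac{p^2}{n}\right),$$
*with an implied constant depending only on $q$. In particular, the remainder is $O(p^3)$ whenever $n\ge1/p$.*

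*Proof.* Take expectations in $d_L(x,z)=R+2A+\Delta$ and apply Lemmas 4, 5, and 7. The coefficient of $np^2$ is
$$\frac{q+1}{q-1}+2\cdot\frac{q^2+1}{q^2-1}=\frac{3q-1}{q-1}+\frac4{q^2-1}.\qquad∎$$

Replacing $\mu$ by $1$ in (2) gives the constant of [1]. The discrepancy thus comes entirely from twins that both have an end run longer than one.

**Remark.** The introduction of [1] also describes a decoder that maximizes $W$ among *shortest* common supersequences only. Theorem 8 holds for it as well. Claim 1 is then trivial. In Claim 2, a shorter supersequence for one half, or an equally long one with larger weight, would improve $z$. The rest of the proof is unchanged.

## V. Conclusion

For uniform inputs, fixed $q$, large $n$, and small $p$, the ML error rate over two deletion channels has leading term $\frac{3q^2+2q+3}{q^2-1}p^2$. We have not optimized $p_0(q)$ or the implied constant, so the theorem gives no numerical guarantee at the deletion probabilities simulated in [1]. The following problems are not addressed here:

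1. Find the coefficient of $p^3$, with a remainder bound that is useful at moderate $p$.
2. Determine whether the insertion-channel formula of [1] needs a similar correction.
3. Find the leading coefficient for three or more channels.
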